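\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Lnorm}[2]{\lVert #1 \rVert_{L^{#2}}}

\title{A Second Moment Approach to the RelWalk Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RelWalk model of \citet{RelWalk} explains a scoring function for knowledge graph embeddings by a latent random walk.
Its main theorem expresses the log-probability of a triple $(h,R,t)$ through the squared norm of the sum of the transformed embeddings of $h$ and $t$.
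The known proof must control the rare states of the walk at which the partition function is atypical, and it imports several tail estimates for this purpose.
We give a short, self-contained proof that needs none of them.
The AM--GM inequality bounds the partition function from below at every state, after which H\"older's inequality reduces the problem to a second moment.
We recover the theorem under the assumptions of its original proof, with $O(1/d)$ in place of $\widetilde{O}(1/d)$.
The same argument derives the formula directly from the Gaussian prior on the embeddings, without the Concentration Lemma.
\end{abstract}

\section{Introduction}

A knowledge graph (KG) records facts as triples $(h,R,t)$, each stating that a relation $R$ holds between a head entity $h$ and a tail entity $t$.
To predict missing facts, Knowledge Graph Embedding (KGE) methods such as TransE~\citep{TransE} and ComplEx~\citep{ComplEx} represent entities and relations numerically and rank candidate triples by a scoring function.

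Scoring functions are usually designed by hand.
\citet{RelWalk} instead obtained one from a generative model, \textbf{RelWalk}, in which $n$ entities are vectors in $\R^{d}$ and a relation is a pair of orthogonal matrices $\mat{R}_1,\mat{R}_2$.
Their main theorem states that $\log p(h,t \mid R)$ is close to $\norm{\mat{R}_1\T\vec{h}+\mat{R}_2\T\vec{t}}^2/(2d)$ minus a constant.

The difficulty in proving this is that $p(h,t \mid R)$ is an expectation with two random partition functions in the denominator.
Even if these are almost always near a constant, the rare states at which they are small might dominate the expectation.
The existing proof separates out those states and shows that their contribution is smaller than every power of $1/n$.

We show that this separation is unnecessary.
By the inequality of arithmetic and geometric means (AM--GM), for \emph{every} vector $\vec{c}$,
\begin{align}
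\label{eq:amgm}
 \frac{1}{n}\sum_{v} \exp(\vec{v}\T\vec{c}) \geq \exp(\vec{m}\T\vec{c}),
 \qquad \text{where } \vec{m} = \frac{1}{n}\sum_{v}\vec{v}
\end{align}
is the mean entity embedding.
Dividing by the normalised partition function therefore costs no more than replacing $\vec{h}$ by $\vec{h}-\vec{m}$.
All that remains is to know the mean squared deviation of the partition function and the mean of $\exp(\vec{x}\T\vec{c})$ over the sphere.
We read the latter off its power series.

The model and the formula are due to \citet{RelWalk}, following \citet{Arora}.
Our contribution is the proof, which is given in full in Appendices~\ref{sec:SphereProof}--\ref{sec:TheoremProof} and uses no result from either paper.

\section{Related Work}
\label{sec:related}

A proof of such a formula has two main tasks:
(a) replacing the partition functions by a constant, and
(b) evaluating the expectation that is left.
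Table~\ref{tbl:proofs} compares our treatment of them with the original one.

The closest earlier work is that of \citet{Arora}, who proved the corresponding formula for word embeddings.
For (a), they prove a concentration lemma with failure probability $\exp(-\Omega(\log^2 n))$ and bound the contribution of the failure event by $\exp(-\Omega(\log^{1.8} n))$.
For (b), they compare a projection of the sphere with a Gaussian variable.
\citet{kway} carried this argument over to $k$-way co-occurrences.
\citet{RelWalk} carried it over to KGs, citing Lemmas A.1, A.4 and A.5, Corollary A.3 and the concentration argument from the long version of Arora et al.'s paper.
Among related models, \citet{FrandsenGe} use a concentration lemma together with a uniform lower bound on the partition functions that holds with high probability, and \citet{Lu} handle dependent embeddings with a log-Sobolev inequality.
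We are not aware of an earlier simplification of the RelWalk proof.

The individual tools that we use are familiar.
Inequality~\eqref{eq:amgm} is the standard Jensen bound for a sum of exponentials.
Measuring self-normalisation in mean square follows \citet{Andreas}, who apply it to the log-partition function for a different purpose.
The series in Appendix~\ref{sec:SphereProof} is the classical Bessel series for the von Mises--Fisher normaliser~\citep{MardiaJupp}.
Our use of the slowness of the walk, and the computation of the mean and variance of the partition function under the prior, are as in \citet{Arora} and \citet{RelWalk}.
What we add is the observation that, because of \eqref{eq:amgm}, this variance is already enough.

\begin{table}[t]
\centering
\small
\begin{tabular}{p{0.25\textwidth} p{0.38\textwidth} p{0.26\textwidth}}
\toprule
Step & \citet{RelWalk} & This paper \\ \midrule
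Input from the prior & Concentration Lemma for sums of heavy-tailed variables & Mean and variance \\[2pt]
Removing the partition functions & Splitting by event and by sign, Cauchy--Schwarz, Abel's inequality, spherical tail bounds & AM--GM and H\"older \\[2pt]
Integral over the sphere & Gaussian comparison, error $\widetilde{O}(1/d)$ & Power series, error $O(1/d)$ \\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the RelWalk theorem.}
\label{tbl:proofs}
\end{table}

\section{Relational Walk}
\label{sec:relwalk}

Let $\cV$ be a set of $n \geq d$ entities, each $v \in \cV$ having an embedding $\vec{v} \in \R^{d}$, and let $\vec{m}$ be the mean of these embeddings.
A relation $R$ is represented by orthogonal matrices $\mat{R}_1, \mat{R}_2 \in \R^{d \times d}$.
Let $\vec{c}$ and $\vec{c}'$ be consecutive \emph{knowledge vectors} of the walk, each uniformly distributed on the unit sphere.
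The head is generated from $\vec{c}$ and the tail from $\vec{c}'$ by log-linear models, so that
\begin{align}
\label{eq:model}
 p(h,t \mid R) = \Ep\left[ \frac{\exp(\vec{h}\T\mat{R}_1\vec{c})}{Z_c}\, \frac{\exp(\vec{t}\T\mat{R}_2\vec{c}')}{Z_{c'}} \right],
\end{align}
where $Z_c = \sum_{v \in \cV} \exp(\vec{v}\T\mat{R}_1\vec{c})$ and $Z_{c'} = \sum_{v \in \cV} \exp(\vec{v}\T\mat{R}_2\vec{c}')$.
Unless stated otherwise, expectations are over $(\vec{c},\vec{c}')$ with the embeddings fixed.
We write $\norm{\cdot}$ for the Euclidean norm and $\Lnorm{X}{q} = (\Ep|X|^q)^{1/q}$ for a random variable $X$.

We use the same two bounds on the embeddings and on the steps as \citet[Appendix~B]{RelWalk}.
For a constant $\kappa$, they read
\begin{align}
 \norm{\vec{v}} &\leq \kappa\sqrt{d}, \label{eq:norm} \\
 \Ep\left[ \exp\left(\kappa\sqrt{d}\,\norm{\vec{c}'-\vec{c}}\right) \,\middle|\, \vec{c} \right] &\leq e^{\gamma}. \label{eq:slow}
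\end{align}
Here, $\gamma \geq 0$ quantifies the slowness of the walk, and $e^{\gamma}$ is written as $1+\epsilon_2$ in that appendix.
Any walk with steps of length at most $\gamma/(\kappa\sqrt{d})$ satisfies \eqref{eq:slow}.

The hypothesis of the RelWalk theorem is that, for some number $Z>0$,
\begin{align}
\label{eq:conc}
 \Pr\left[ (1-\epsilon_z)Z \leq Z_c \leq (1+\epsilon_z)Z \right] \geq 1-\delta,
\end{align}
with $\epsilon_z = O(1/\sqrt{n})$ and $\delta = \exp(-\Omega(\log^2 n))$.
We shall work with the simpler quantity
\begin{align}
\label{eq:sigma}
 \sigma = \frac{1}{n}\Lnorm{Z_c - Z}{2}.
\end{align}
Because $\mat{R}_1\vec{c}$ and $\mat{R}_2\vec{c}'$ are uniform on the sphere, $Z_c$ and $Z_{c'}$ have the same distribution, which does not depend on $R$.
Hence \eqref{eq:conc} and \eqref{eq:sigma} apply to both partition functions and to all relations at once.

Our first lemma evaluates the only integral that we need.

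\begin{lemma}[\textbf{Sphere Lemma}]
\label{lem:sphere}
For $\vec{x} \in \R^d$, let $M(\vec{x}) = \Ep[\exp(\vec{x}\T\vec{c})]$ and $\lambda = \norm{\vec{x}}^2/(2d)$. Then
\begin{align}
\label{eq:sphere}
 \lambda - \lambda^2/d \leq \log M(\vec{x}) \leq \lambda .
\end{align}
In particular,
\begin{align}
\label{eq:L4}
 \Lnorm{\exp(\vec{x}\T\vec{c})}{4} = M(4\vec{x})^{1/4} \leq \exp\left(2\norm{\vec{x}}^2/d\right).
\end{align}
\end{lemma}

The second lemma replaces both partition functions by $Z$. It assumes neither \eqref{eq:slow} nor \eqref{eq:conc}.

\begin{lemma}[\textbf{Replacement Lemma}]
\label{lem:replace}
Suppose that $\vec{h}$, $\vec{t}$ and $\vec{m}$ satisfy \eqref{eq:norm}, and let
$G = \Ep[\exp(\vec{h}\T\mat{R}_1\vec{c} + \vec{t}\T\mat{R}_2\vec{c}')]$.
Then, for every $Z>0$,
\begin{align}
\label{eq:replace}
 \left| Z^2\, p(h,t \mid R) - G \right| \leq (1+Z/n)\, e^{16\kappa^2} \sigma .
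\end{align}
\end{lemma}

The lemmas are proved in Appendices~\ref{sec:SphereProof} and~\ref{sec:ReplaceProof}. Together they give the main theorem.

\begin{theorem}
\label{th:main}
Let the walk satisfy \eqref{eq:slow} and let $n$ be sufficiently large. Consider the formula
\begin{align}
\label{eq:main}
 \log p(h,t \mid R) = \frac{\norm{\mat{R}_1\T\vec{h} + \mat{R}_2\T\vec{t}}^2}{2d} - 2\log Z \pm \epsilon,
 \qquad \epsilon = O(1/\sqrt{n}) + O(1/d) + \gamma .
\end{align}
\begin{enumerate}
\item[(a)] Suppose that the entity embeddings satisfy \eqref{eq:norm} and \eqref{eq:conc}, with $\epsilon_z = O(1/\sqrt{n})$ and $\delta = O(1/n^2)$.
Then \eqref{eq:main} holds for all $h$, $t$ and $R$.
\item[(b)] Suppose instead that the entity embeddings are independent copies of $s\vec{g}$, where $\vec{g} \sim \mathcal{N}(\vec{0},\mat{I}_d)$ and $s$ is an independent scalar with $|s| \leq \kappa$.
Let $Z = n\,\Ep_s[e^{s^2/2}]$ and fix $\beta \in (0,1)$.
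With probability at least $1-\beta-1/n$ over the embeddings, \eqref{eq:main} holds simultaneously for all $R$ and all $h,t$ that satisfy \eqref{eq:norm}.
The constant in $O(1/\sqrt{n})$ is proportional to $1/\sqrt{\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In both cases $Z = O(n)$ and $\sigma = O(1/\sqrt{n})$.
With $\vec{u} = \mat{R}_1\T\vec{h} + \mat{R}_2\T\vec{t}$, each error term then comes from one step:
\begin{align*}
 \log\left(Z^2 p(h,t \mid R)\right) &= \log G \pm O(1/\sqrt{n}) && \text{by Lemma~\ref{lem:replace},} \\
 \log G &= \log M(\vec{u}) \pm \gamma && \text{by \eqref{eq:slow},} \\
 \log M(\vec{u}) &= \norm{\vec{u}}^2/(2d) \pm O(1/d) && \text{by Lemma~\ref{lem:sphere}.}
\end{align*}
Appendix~\ref{sec:TheoremProof} gives the complete proof.
\end{proof}

Part (a) is Theorem~1 of \citet{RelWalk}, with a weaker requirement on $\delta$ and no logarithmic factor in the $1/d$ term.
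Their proof ends with a step term $O(\epsilon_2)$, which corresponds to our $\gamma$.
Their statement treats this term as negligible and omits it.
When $\gamma = O(1/\sqrt{n}) + \widetilde{O}(1/d)$, \eqref{eq:main} gives exactly the error they state, and Section~\ref{sec:slow} shows that such a restriction on $\gamma$ is necessary in general.

Part (b) starts from the prior assumed in their Concentration Lemma and reaches the formula without passing through \eqref{eq:conc}.
This also avoids the logarithmic factors in the bound $\epsilon_z = \widetilde{O}(1/\sqrt{n})$ of \citet[Lemma~2.1]{Arora}.
The condition on $h$ and $t$ is mild.
If $\kappa$ is chosen so that $|s| \leq \kappa/2$, a given entity violates \eqref{eq:norm} with probability at most
$e^{-d}\,\Ep_{\vec{g}}[e^{\norm{\vec{g}}^2/4}] = e^{-d}2^{d/2} \leq e^{-d/2}$.

\section{Analysing the Error Terms}
\label{sec:error}

In this section, we examine the step term and the constants in \eqref{eq:main}. Nothing here is used in the proof of Theorem~\ref{th:main}.

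\subsection{Slowness of the Walk}
\label{sec:slow}

The following example shows that an error of order $\gamma$ does occur.
Let $\kappa = 1$, $\mat{R}_1 = \mat{R}_2 = \mat{I}$ and $Z = n$.
Let $\vec{h} = (\sqrt{d},0,\dots,0)\T$, let the other $n-1$ embeddings be zero, and put $x = \vec{h}\T\vec{c}$.
Then $Z_c = n-1+e^{x}$.
Lemma~\ref{lem:sphere} gives $\Ep[e^{rx}] \leq e^{r^2/2}$ for all $r$, so $\Pr[e^x > \sqrt{n}] \leq \exp(-\frac{1}{8}\log^2 n)$.
Thus \eqref{eq:conc} holds with $\epsilon_z = 1/\sqrt{n}$ and $\delta = \exp(-\frac18\log^2 n)$.

Fix $\theta \in (0,1]$.
When $|x| \leq 3$, the walk negates the first coordinate of $\vec{c}$ with probability $\theta$. In all other cases it stays in place.
This preserves the uniform distribution, the steps have length at most $6/\sqrt{d}$, and \eqref{eq:slow} holds with $\gamma = e^{6}\theta$.
By \eqref{eq:moments} below, $\Ep[x^2] = 1$ and $\Ep[x^4] \leq 3$, so $\Ep[x^2 \mathbf{1}_{|x| \leq 3}] \geq 1 - \Ep[x^4]/9 \geq 2/3$.
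For $t = h$, the symmetry of $x$ and the bound $\cosh 2x - 1 \geq 2x^2$ give
\begin{align*}
 G = \Ep[e^{2x}] - \theta\, \Ep\left[(\cosh 2x - 1)\mathbf{1}_{|x| \leq 3}\right] \leq e^2 - \theta .
\end{align*}
Since $p(h,h \mid R) \leq G/(n-1)^2$, we obtain
\begin{align*}
 \log p(h,h \mid R) \leq (2 - 2\log n) - e^{-8}\gamma + \frac{2}{n-1},
\end{align*}
whereas the main term of \eqref{eq:main} is $2 - 2\log n$.
With $\theta = 1$, the error stays bounded away from zero as $n,d \to \infty$, even though the step length tends to zero.

\subsection{Dependence on the Norm Bound}

The factor $e^{16\kappa^2}$ in Lemma~\ref{lem:replace} is a constant, but a large one.
In case (a) with the original $\delta = \exp(-\Omega(\log^2 n))$, it can be removed from the leading term, again without tail estimates.
The event that $Z_c$ or $Z_{c'}$ lies outside $(1\pm\epsilon_z)Z$ has probability at most $2\delta$.
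It contributes at most $2\delta$ to \eqref{eq:model}, whose integrand is a product of probabilities.
It contributes at most $e^{4\kappa^2}\sqrt{2\delta}$ to $G$, by H\"older's inequality and \eqref{eq:L4}.
Therefore
\begin{align*}
 \frac{G - e^{4\kappa^2}\sqrt{2\delta}}{(1+\epsilon_z)^2} \leq Z^2 p(h,t \mid R) \leq \frac{G}{(1-\epsilon_z)^2} + 2\delta Z^2 .
\end{align*}
As $G \geq 1$ and $Z = O(n)$ (Appendix~\ref{sec:TheoremProof}), the first error term in \eqref{eq:main} can be taken to be $4\epsilon_z + \exp(-\Omega(\log^2 n))$.

\section{Conclusion}

We gave an elementary proof of the RelWalk theorem.
The mean embedding supplies a lower bound on the partition function at every state of the walk, so a second moment suffices to replace the partition function by a constant.
Consequently, the scoring function follows both from the concentration hypothesis and directly from the Gaussian prior, with no separate analysis of what rare states contribute to $p(h,t \mid R)$.

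\appendix

\section{Proof of the Sphere Lemma}
\label{sec:SphereProof}

A standard Gaussian vector can be written as $\vec{g} = \norm{\vec{g}}\,\vec{c}$, with $\norm{\vec{g}}$ independent of $\vec{c}$.
Dividing the moments of the Gaussian variable $\vec{x}\T\vec{g}$ by those of the chi-squared variable $\norm{\vec{g}}^2$ gives
\begin{align}
\label{eq:moments}
 \Ep\left[(\vec{x}\T\vec{c})^{2k}\right] = \frac{(2k)!}{2^k k!} \cdot \frac{\norm{\vec{x}}^{2k}}{d(d+2)\cdots(d+2k-2)} .
\end{align}
The odd moments vanish, so
\begin{align*}
 M(\vec{x}) = \sum_{k \geq 0} \frac{\lambda^k}{k!} \prod_{j=0}^{k-1} \frac{1}{1+2j/d}.
\end{align*}
Each product is at most $1$, which gives $M(\vec{x}) \leq e^{\lambda}$.
Each product is at least $e^{-k(k-1)/d}$, because $1+y \leq e^{y}$.
Let $N$ be a Poisson variable with mean $\lambda$, for which $\Ep_N[N(N-1)] = \lambda^2$.
By Jensen's inequality,
$e^{-\lambda}M(\vec{x}) \geq \Ep_N[e^{-N(N-1)/d}] \geq e^{-\lambda^2/d}$. \qed

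\section{Proof of the Replacement Lemma}
\label{sec:ReplaceProof}

Put $A = \exp(\vec{h}\T\mat{R}_1\vec{c})$, $B = \exp(\vec{t}\T\mat{R}_2\vec{c}')$, $W = Z_c/n$, $W' = Z_{c'}/n$ and $z = Z/n$.
By \eqref{eq:amgm},
\begin{align*}
 \frac{A}{W} \leq \exp\left((\vec{h}-\vec{m})\T\mat{R}_1\vec{c}\right),
 \qquad
 \frac{B}{W'} \leq \exp\left((\vec{t}-\vec{m})\T\mat{R}_2\vec{c}'\right).
\end{align*}
The vectors $\vec{h}$, $\vec{h}-\vec{m}$ and $\vec{t}-\vec{m}$ have norm at most $2\kappa\sqrt{d}$, and $\mat{R}_1,\mat{R}_2$ are orthogonal.
By \eqref{eq:L4}, each of $A$, $A/W$ and $B/W'$ therefore has $L^4$ norm at most $e^{8\kappa^2}$.
Now
\begin{align*}
 Z^2 p(h,t \mid R) - G
 &= \Ep\left[ \frac{z^2AB}{WW'} - AB \right] \\
 &= z\,\Ep\left[ (z-W)\cdot\frac{A}{W}\cdot\frac{B}{W'} \right] + \Ep\left[ (z-W')\cdot A\cdot\frac{B}{W'} \right].
\end{align*}
Both $z-W$ and $z-W'$ have $L^2$ norm $\sigma$.
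By H\"older's inequality with exponents $(2,4,4)$, each of the last two expectations is at most $\sigma e^{16\kappa^2}$ in absolute value. \qed

\section{Proof of the RelWalk Theorem}
\label{sec:TheoremProof}

Keep the notation $W = Z_c/n$ and $z = Z/n$.
We first check that, in both cases, $\vec{m}$ satisfies \eqref{eq:norm}, $z = O(1)$ and $\sigma = O(1/\sqrt{n})$.

\medskip
\noindent\emph{Case (a).}
The vector $\vec{m}$ satisfies \eqref{eq:norm} because it is an average of vectors that do.
Likewise, \eqref{eq:L4} and the triangle inequality give $\Lnorm{W}{4} \leq K$, where $K = e^{2\kappa^2}$.
For large $n$ we have $\epsilon_z,\delta \leq 1/2$, so \eqref{eq:conc} yields
$z/4 \leq (1-\delta)(1-\epsilon_z)z \leq \Ep[W] \leq K$.
Moreover, $|W-z| \leq \epsilon_z z$ outside an event of probability at most $\delta$.
Hence, by H\"older's inequality,
\begin{align*}
 \sigma \leq \epsilon_z z + \delta^{1/4}\Lnorm{W-z}{4} \leq 4K\epsilon_z + 5K\delta^{1/4} = O(1/\sqrt{n}).
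\end{align*}

\noindent\emph{Case (b).}
Here $z \leq e^{\kappa^2/2}$.
Since $\sigma$ does not depend on $R$, we compute it with $\mat{R}_1 = \mat{I}$.
For a fixed unit vector $\vec{c}$, $W$ is an average of $n$ independent copies of $\exp(s\vec{g}\T\vec{c})$, which has mean $z$ and second moment $\Ep_s[e^{2s^2}] \leq e^{2\kappa^2}$.
Similarly, $\vec{m}$ is an average of $n$ independent centred vectors, each of mean squared norm at most $\kappa^2 d$.
Writing $\Ep_{\cV}$ for the expectation over the embeddings and using Fubini's theorem,
\begin{align*}
 \Ep_{\cV}[\sigma^2] \leq e^{2\kappa^2}/n,
 \qquad
 \Ep_{\cV}\left[\norm{\vec{m}}^2\right] \leq \kappa^2 d/n .
\end{align*}
By Markov's inequality, $\sigma \leq e^{\kappa^2}/\sqrt{\beta n}$ and $\norm{\vec{m}} \leq \kappa\sqrt{d}$ hold together with probability at least $1-\beta-1/n$.
This event does not depend on $h$, $t$ or $R$.

\medskip
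\noindent\emph{The formula.}
The right-hand side of \eqref{eq:replace}, which we call $\eta$, is now $O(1/\sqrt{n})$, and so $\eta \leq 1/2$ for large $n$.
Since $\vec{c}$ and $\vec{c}'$ have mean zero, Jensen's inequality gives $G \geq 1$.
Lemma~\ref{lem:replace} then shows that $Z^2p(h,t \mid R)/G$ is within $\eta$ of $1$, whence
\begin{align}
\label{eq:step1}
 \left| \log p(h,t \mid R) + 2\log Z - \log G \right| \leq 2\eta .
\end{align}

Let $\vec{u} = \mat{R}_1\T\vec{h} + \mat{R}_2\T\vec{t}$ and $\Delta = \vec{t}\T\mat{R}_2(\vec{c}'-\vec{c})$, so that
$G = \Ep\left[\exp(\vec{u}\T\vec{c})\, \Ep[e^{\Delta} \mid \vec{c}]\right]$.
As $|\Delta| \leq \kappa\sqrt{d}\,\norm{\vec{c}'-\vec{c}}$, assumption \eqref{eq:slow} gives $\Ep[e^{\pm\Delta} \mid \vec{c}] \leq e^{\gamma}$.
By Jensen's inequality, also $\Ep[e^{\Delta} \mid \vec{c}] \geq 1/\Ep[e^{-\Delta} \mid \vec{c}] \geq e^{-\gamma}$.
Hence
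\begin{align}
\label{eq:step2}
 \left| \log G - \log M(\vec{u}) \right| \leq \gamma .
\end{align}

Finally, $\norm{\vec{u}}^2/(2d) \leq 2\kappa^2$, so Lemma~\ref{lem:sphere} gives
\begin{align}
\label{eq:step3}
 \left| \log M(\vec{u}) - \frac{\norm{\vec{u}}^2}{2d} \right| \leq \frac{4\kappa^4}{d}.
\end{align}
Adding \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} proves \eqref{eq:main} with $\epsilon = 2\eta + 4\kappa^4/d + \gamma$. \qed

\end{document}
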